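# Fare Zone Assignment on Trees: Conditionally Optimal Ratios for Hard Budgets of at Least Two, and a Constant Factor for a Common Drop-out Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fare zone problem, commodities travel along paths of a tree, some edges become zone borders, and each commodity pays for the borders it crosses, up to a budget. At Oberwolfach in 2024, Peis, with Pabst, Kauther and Fiorini, asked how well the revenue can be approximated when the budgets are hard constraints, and noted the ratio 2 for even budgets. Fiorini, Luqué, Pabst and Peis later obtained the ratio $\beta/(\beta-1)$ when all budgets are at least $\beta\ge2$.

We prove that these ratios are optimal unless NP has randomized algorithms of running time $2^{n^\varepsilon}$ for every $\varepsilon>0$. This holds for every fixed $\beta\ge2$, on instances of unbounded congestion in which all budgets equal $\beta$. The proof amplifies the small gap of Khot's quasi-random PCP to a gap between set unions that are almost empty and set unions that are almost everything.

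We also treat the model of Hoefer, Kauther, Pabst, Peis and Tran, in which a commodity over its budget drops out. For equal budgets we give a deterministic constant-factor approximation, for every non-decreasing subadditive fare function. The method gives the ratio 12 for unique coverage on trees and for the tollbooth problem on trees with equal budgets. The best earlier ratio known to us for these two problems is $O(\log\log|V|)$.

## 1 Introduction

### 1.1 The problem

Let $G=(V,E)$ be a tree, and let commodities $(P_i,w_i,u_i)$, $i=1,\dots,m$, be given, each with a path, a weight and a budget. A division of the tree into connected fare zones is a set $F\subseteq E$ of *cuts*. The problem with *hard budgets* is

$$\max\ \sum_i w_i\,|P_i\cap F|\qquad\text{subject to}\qquad |P_i\cap F|\le u_i\quad(i=1,\dots,m).\tag{1}$$

It was posed in [RSW25, p. 2992], together with a 2-approximation for even budgets and a 3-approximation for budgets of at least 2. The proposers asked two questions: what more can be said about approximation on trees, and what happens under bounded *congestion*, the largest number of paths through an edge.

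Ferudun [Fer26] answered the second question up to polylogarithmic factors. The lower bounds there use budget 1, with which (1) contains the independent set problem. For budgets of at least $\beta\ge2$, Fiorini, Luqué, Pabst and Peis [FLPP26] gave the ratio $\beta/(\beta-1)$. They showed that this is the integrality gap of the standard linear relaxation and observed that the problem stays NP-hard. This leaves open whether stronger relaxations or other methods do better, as they do for budget 1 and bounded congestion on stars.

In the *drop-out model* of [HKP+25] every $F$ is allowed, but a commodity over its budget pays nothing. For a given fare function $f$ the problem is

$$\max\ \sum_{i:\ |P_i\cap F|\le u_i} w_i\,f(|P_i\cap F|).\tag{2}$$

It is the discrete relative of the *tollbooth problem* [GHK+05], in which edges receive arbitrary nonnegative prices. Both have $O(\log|V|/\log\log|V|)$-approximations [HKP+25, GS17].

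With all budgets 1 and $f(j)=j$, problem (2) is *unique coverage on trees*: maximize the weight of the paths that contain exactly one cut. For this problem, and for the tollbooth problem with equal budgets, Cygan, Grandoni, Leonardi, Pilipczuk and Sankowski [CGL+12] obtained the ratio $O(\log\log|V|)$.

### 1.2 Results

Our lower bound uses the assumption

$$\mathrm{NP}\not\subseteq\bigcap_{\varepsilon>0}\mathrm{BPTIME}\big(2^{n^\varepsilon}\big),\tag{K}$$

which is implied by the randomized Exponential Time Hypothesis.

**Theorem 1.1.** *Assume* (K)*, and fix an integer $\beta\ge2$ and a number $\rho<\beta/(\beta-1)$. No polynomial-time algorithm, deterministic or randomized, approximates* (1) *within $\rho$ on trees of unrestricted congestion, even if all budgets equal $\beta$.*

Under (K), the threshold for any set of permitted budgets with least element $\beta\ge2$ is therefore exactly $\beta/(\beta-1)$. In particular, the 2-approximation for even budgets in [RSW25] is optimal. This answers the first question of the proposers as far as the budgets are concerned.

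For the second theorem, the *number of scales* of an instance is the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain a budget.

**Theorem 1.2.** *On trees there are deterministic polynomial-time algorithms with the following ratios.*

- (a) *Ratio 12 for unique coverage, and for the tollbooth problem with equal budgets.*
- (b) *Ratio $24N$ for the tollbooth problem with $N\ge1$ scales.*
- (c) *Ratio $768N+1$ for problem* (2) *with $N$ scales, for every non-decreasing subadditive $f$. In particular, the ratio is constant if all budgets are equal, or if they are bounded by a constant.*

We have not optimized these constants. Unique coverage on stars contains Max-Cut, so it has no approximation scheme unless P = NP.

| problem | budgets | earlier work | this paper |
|---|---|---|---|
| hard budgets | at least $\beta\ge2$ | ratio $\beta/(\beta-1)$; NP-hard | no smaller constant ratio, under (K) |
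| unique coverage | all 1 | $O(\log\log\lvert V\rvert)$ | 12 |
| tollbooth | equal | $O(\log\log\lvert V\rvert)$ | 12 |
| drop-out, subadditive $f$ | equal | $O(\log\lvert V\rvert/\log\log\lvert V\rvert)$ | 769 |

*Table 1: Approximability on trees, with no bound on the congestion.*

Theorem 1.1 rests on a statement about set systems (Theorem 3.2). Under (K), it is hard to tell whether a certain constant fraction of the sets covers almost nothing, or whether every subfamily of a much smaller fraction already covers almost everything. Section 4 places this choice at every vertex of a deep tree, where it decides whether a typical path can use the last unit of its budget.

For Theorem 1.2 we split the tree into random blocks, ending a block at each optimal cut with a fixed probability. The probability that a vertex survives in a block then records two things about a path. Its size certifies that the path has few cuts, and its decrease along the path certifies that the path has some. Both conditions are linear, and they can be rounded with one threshold per block (Sections 5 and 6).

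### 1.3 What is new, what is borrowed, and what is left open

To our knowledge, Theorems 1.1, 1.2 and 3.2 are new.

The closest work on hard budgets is [FLPP26]. The upper bound $\beta/(\beta-1)$ is theirs. The tree of Section 4 is modelled on an integrality-gap instance in their Section 2.3, which has levels of equal weight and constraints consisting of a chain and one sibling edge. We add tails that let a hard instance select which of these constraints are present.

The starting point of the reduction is Khot's theorem [Kho06]. Gaps resembling that of Theorem 3.2 are known under a strengthened Unique Games Conjecture [BK09] and under the Small Set Expansion Hypothesis [Man18]. Our derivation from (K) uses products and restriction to dense sections, which are standard tools.

The closest works on drop-outs are [CGL+12] and [HKP+25]. The polytope of Section 5 is the classical formulation for partitioning a tree into subtrees [BEW86]. Memoryless radii are familiar from random metric decompositions [Bar96], and discarding each candidate cut with probability $\frac12$ is also done in [HKP+25]. What we add is the estimate of revenue by survival probabilities and the corresponding rounding.

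It remains open whether (K) can be weakened to P ≠ NP for even $\beta$; for odd $\beta$ see Remark 4.4. Also open are the threshold for even $\beta$ under bounded congestion, and the best constants in Theorem 1.2.

## 2 The models

Paths are identified with their edge sets and have at least one edge. Weights are nonnegative rationals. In (1) and (2) the budgets are nonnegative integers.

The fare function $f:\mathbb Z_{\ge0}\to\mathbb Q_{\ge0}$ is non-decreasing and subadditive, and the values $f(0),\dots,f(|E|)$ are part of the input. Thus

$$f(j)\le\lceil j/q\rceil\,f(q)\qquad\text{for all integers } j,q\ge1.\tag{3}$$

In the tollbooth problem the budgets are nonnegative rationals and one chooses prices $\pi\in\mathbb R_{\ge0}^E$. Commodity $i$ pays $w_i\pi(P_i)$ if $\pi(P_i)\le u_i$, and nothing otherwise.

A randomized algorithm has ratio $\rho$ if its output is always feasible and has expected value at least $\mathrm{OPT}/\rho$.

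We root $G$ at a vertex $o$ and write $p(v)$ for the parent of $v$. Every vertex counts as its own ancestor and descendant. The path $P_i$ has ends $s_i,t_i$, and its *apex* $a_i$ is its vertex nearest to $o$. The apex divides $P_i$ into two *halves*, one of which may be empty.

The objective of (1) is $w(F)=\sum_{e\in F}w_e$, where $w_e=\sum_{i:e\in P_i}w_i$. Any nonnegative edge weights can be realized in this way. Give each edge $e$ a *filler* commodity with path $\{e\}$, weight $w_e$ and budget $\beta$, and give all other commodities weight 0. Fillers impose no constraint.

For completeness we prove the known upper bound, using a random shift in place of total unimodularity.

**Proposition 2.1** ([FLPP26, Theorem 4]). *If all budgets are at least $\beta\ge2$, then* (1) *has a polynomial-time $\beta/(\beta-1)$-approximation.*

*Proof.* Let $x\in[0,1]^E$ be optimal for the linear relaxation, and put $\lambda=(\beta-1)/\beta$. Let $h(v)$ be $\lambda$ times the $x$-length of the path from $o$ to $v$. Draw $\theta$ uniformly from $[0,1)$ and cut $e=p(v)v$ if $\lfloor h(v)+\theta\rfloor>\lfloor h(p(v))+\theta\rfloor$. This happens with probability $\lambda x_e$.

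A half of $x$-length $\xi$ receives fewer than $\lambda\xi+1$ cuts. So $P_i$ receives fewer than $\lambda u_i+2\le u_i+1$ cuts, and the solution is feasible. Only polynomially many values of $\theta$ need to be tried. ∎

## 3 Small unions

The *density* $\mu(A)$ of a subset $A$ of a finite set is its relative size. In a bipartite graph with sides $Y$ and $Z$, we write $\Gamma(A)\subseteq Z$ for the neighbourhood of $A\subseteq Y$. We use two promise problems, whose parameters are constants.

**Half$(r,a,b)$**, for $0<b<a\le1$. The input is a set $X$ of even size and a nonempty list $\mathcal H$ of subsets of $X$, each of size at most $r$. Repeated members count as distinct. For $S\subseteq X$, let $\operatorname{in}(S)$ be the fraction of members of $\mathcal H$ contained in $S$.

- *Yes:* some $S$ of density $\frac12$ has $\operatorname{in}(S)\ge a$.
- *No:* every $S$ of density $\frac12$ has $\operatorname{in}(S)\le b$.

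**Union$(\alpha,\delta,\eta)$**, for $0<\delta\le\alpha\le1$ and $0<\eta<\frac12$. The input is a bipartite graph with sides $Y,Z$.

- *Yes:* some $A\subseteq Y$ with $\mu(A)\ge\alpha$ has $\mu(\Gamma(A))\le\eta$.
- *No:* every $A\subseteq Y$ with $\mu(A)\ge\delta$ has $\mu(\Gamma(A))\ge1-\eta$.

**Theorem 3.1** (Khot's quasi-random PCP [Kho06]). *For every $\varepsilon>0$ there are constants $r$ and $0<b<a\le1$, and a bounded-error randomized reduction from SAT to* Half$(r,a,b)$ *that runs in time $2^{O(n^\varepsilon)}$ on formulas of size $n$.*

In the language of [Kho06], $X$ is the set of proof positions and $\mathcal H$ lists the query sets of the verifier. The values there are $a=(1-O(1/r))2^{1-r}$ and $b=2^{-r}+2^{-20r}$. We use only that $b<a$.

**Theorem 3.2.** *Fix $r$, $0<b<a\le1$, $0<\eta<\frac12$ and $K\ge1$. There are constants $\alpha,\delta>0$ with $\delta\le\alpha/K$ and a deterministic polynomial-time reduction from* Half$(r,a,b)$ *to* Union$(\alpha,\delta,\eta)$.

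We first choose constants, in the following order.

1. Numbers $b<b_1<b_2<b_3<a$.
2. A rational $\gamma$ with $0<\gamma<1/(2r)$ and $b\le(1-2r\gamma)b_1$.
3. A number $\theta\in(0,1)$ with $b_1+\theta<b_2$, and then $\zeta\in(0,1)$ with $\theta^{-2\zeta}(b_1+\theta)\le b_2$.
4. An integer $t$ with $e^{-\gamma^2t/2}\le\eta$.
5. An integer $d>t$ with $(b_3/a)^d\le1/K$ and $\zeta^t\,b_3^{\,d}>2\,b_2^{\,d-t}$.

Let $A\subseteq\mathcal H^\ell$, let $1\le j\le\ell$ and let $h\in\mathcal H$. The *section* $A_{j,h}\subseteq\mathcal H^{\ell-1}$ consists of the tuples of $A$ whose $j$th entry is $h$, with that entry removed. An element $x\in X$ is *popular for $A$* if there are $j$ and $h$ with $x\in h$ and $\mu(A_{j,h})\ge\zeta\mu(A)$. So a popular element can be covered by fixing one entry, at a bounded loss of density.

**Lemma 3.3.** *Let $(X,\mathcal H)$ be a no-instance, and let $A\subseteq\mathcal H^\ell$ have $\mu(A)>2b_2^{\,\ell}$. Then the set $S$ of elements that are popular for $A$ has density greater than $\frac12+\gamma$.*

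*Proof.* Suppose that $\mu(S)\le\frac12+\gamma$. We first show that $\operatorname{in}(S)\le b_1$. If $\mu(S)\le\frac12$, this follows by monotonicity. Otherwise delete a uniformly random set of $|S|-|X|/2$ elements from $S$. Each element is deleted with probability at most $2\gamma$, so a member of $\mathcal H$ inside $S$ stays intact with probability at least $1-2r\gamma$. Hence $(1-2r\gamma)\operatorname{in}(S)\le b$, which gives the claim.

For a tuple in $\mathcal H^\ell$, let $D$ be the number of its entries that are not contained in $S$. If $h\not\subseteq S$, then $h$ has an unpopular element, and so $\mu(A_{j,h})<\zeta\mu(A)$ for every $j$. A uniformly random tuple of $A$ has such an $h$ as its $j$th entry with probability

$$\frac{\mu(A_{j,h})}{|\mathcal H|\,\mu(A)}<\frac{\zeta}{|\mathcal H|}.$$

Thus the mean of $D$ over $A$ is at most $\zeta\ell$. By Markov's inequality, at least half of the tuples of $A$ have $D\le2\zeta\ell$.

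For a uniformly random tuple of $\mathcal H^\ell$, the entries are independent, so

$$\Pr[D\le2\zeta\ell]\le\theta^{-2\zeta\ell}\,\mathbb E\,\theta^{D}\le\big(\theta^{-2\zeta}(b_1+\theta)\big)^\ell\le b_2^{\,\ell}.$$

Therefore $\mu(A)/2\le b_2^{\,\ell}$, a contradiction. ∎

*Proof of Theorem 3.2.* Put $\alpha=a^d$ and $\delta=b_3^{\,d}$, so that $\delta\le\alpha/K$. Let $Y=\mathcal H^d$ and $Z=X^t$. Join $(h_1,\dots,h_d)\in Y$ to $(x_1,\dots,x_t)\in Z$ if

$$x_j\in h_1\cup\dots\cup h_d\quad\text{for at least }\Big(\frac12+\frac\gamma2\Big)t\text{ indices } j.$$

Since $d$ and $t$ are constants, this graph is built in polynomial time.

*Yes-instances.* Let $S$ have density $\frac12$ and $\operatorname{in}(S)\ge a$. Let $A$ consist of the tuples with all entries inside $S$, so that $\mu(A)\ge\alpha$. Every point of $\Gamma(A)$ has at least $(\frac12+\frac\gamma2)t$ coordinates in $S$. Hoeffding's inequality gives $\mu(\Gamma(A))\le e^{-\gamma^2t/2}\le\eta$.

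*No-instances.* Let $A\subseteq Y$ have $\mu(A)\ge\delta$. Reveal the coordinates of a uniformly random $(x_1,\dots,x_t)\in Z$ one at a time, starting with the family $A^0=A$.

- If $x_j$ is popular for $A^{j-1}$, call step $j$ a *success*, and let $A^j$ be the first section, in some fixed order, that witnesses this.
- Otherwise let $A^j=A^{j-1}$.

Every family that occurs lies in $\mathcal H^\ell$ for some $\ell\ge d-t$, and its density is at least

$$\zeta^t\delta>2b_2^{\,d-t}\ge2b_2^{\,\ell}.$$

The family $A^{j-1}$ depends only on $x_1,\dots,x_{j-1}$. By Lemma 3.3, each step therefore succeeds with probability greater than $\frac12+\gamma$, whatever happened before. The number of successes stochastically dominates $\mathrm{Bin}(t,\frac12+\gamma)$. By Hoeffding's inequality it is at least $(\frac12+\frac\gamma2)t$ with probability at least $1-\eta$.

The final family $A^t$ is nonempty. Take one of its tuples and reinsert the entries that were fixed. The result is a tuple of $A$ whose union contains $x_j$ for every success $j$. Hence $\mu(\Gamma(A))\ge1-\eta$. ∎

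## 4 Hard budgets and deep trees

Fix integers $\beta\ge2$ and $L\ge1$, and take an instance of Union$(\alpha,\delta,\eta)$. We may assume that $|Y|\ge1/\delta$, since replacing each vertex of $Y$ by the same number of copies preserves both cases of the promise.

**The tree.** There is a vertex for each sequence $\sigma$ over $Y$ of length at most $L$, and the empty sequence is the root. If $|\sigma|<L$ and $y\in Y$, a *selector edge* joins $\sigma$ to $\sigma y$. For each $\sigma$ of length $L$ and each $z\in Z$, a pendant path with $\beta-1$ edges is attached to $\sigma$. We call it a *tail with label $z$*.

**The weights.** A selector edge ending at depth $j$ has weight $|Y|^{-j}$, and a tail edge has weight $|Y|^{-L}|Z|^{-1}$. These weights are realized by fillers.

Let $R$ be a uniformly random root-to-leaf path. Its $L$ entries from $Y$ and its label from $Z$ are independent and uniform. The weight of an edge is the probability that $R$ contains it, so

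$$w(F)=\mathbb E\,|R\cap F|.\tag{4}$$

**The constraints.** The following paths are commodities with budget $\beta$.

- (C1) Every root-to-leaf path.
- (C2) For every $\sigma$ with $|\sigma|<L$, all distinct $y,y'\in Y$, and every leaf below $\sigma y$ whose label is adjacent to $y'$: the path from this leaf to $\sigma y'$.

A path of type (C2) consists of part of a root-to-leaf path and one further selector edge.

**Lemma 4.1.** *For a yes-instance, $\mathrm{OPT}\ge1-(1-\alpha)^L+(\beta-1)(1-\eta)$.*

*Proof.* Let $A$ be the promised set. Cut the selector edge from $\sigma$ to $\sigma y$ if $y\in A$ and no entry of $\sigma$ lies in $A$. Cut all edges of every tail whose label is outside $\Gamma(A)$.

A root-to-leaf path has at most one selector cut and at most $\beta-1$ tail cuts. This settles (C1). It also settles each path of type (C2) whose edge from $\sigma$ to $\sigma y'$ is not cut. If that edge is cut, then $y'\in A$, so the label of the leaf lies in $\Gamma(A)$ and its tail has no cuts. The path then has at most $2\le\beta$ cuts.

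The value follows from (4). ∎

**Lemma 4.2.** *For a no-instance, $\mathrm{OPT}\le\beta-1+2L\delta+\eta$.*

*Proof.* Let $F$ be feasible, and call $R$ *full* if $|R\cap F|=\beta$. By (C1) and (4),

$$w(F)\le\beta-1+\Pr[R\text{ is full}].$$

For $|\sigma|<L$, let $A_\sigma$ be the set of $y$ for which the edge from $\sigma$ to $\sigma y$ is cut. Call $\sigma$ *light* if $\mu(A_\sigma)<2\delta$. At each of its $L$ selector steps, $R$ leaves a light vertex by a cut edge with probability at most $2\delta$. So this happens at some step with probability at most $2L\delta$.

Now fix a selector part of $R$ for which it does not happen. If this part contains no cut, then $R$ is not full, because a tail has only $\beta-1$ edges. Otherwise let its first cut be the edge from $\sigma$ to $\sigma y$. The vertex $\sigma$ is not light and $1/|Y|\le\delta$, so $A=A_\sigma\setminus\{y\}$ has density at least $\delta$.

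If $R$ is full, all its $\beta$ cuts lie between $\sigma$ and the leaf. Its label then has no neighbour $y'\in A$, since otherwise the corresponding path of type (C2) would have $\beta+1$ cuts. The label is independent of the selector part, so it lies outside $\Gamma(A)$ with probability at most $\eta$.

Hence $\Pr[R\text{ is full}]\le2L\delta+\eta$. ∎

*Proof of Theorem 1.1.* Suppose that an algorithm has ratio $\rho<\beta/(\beta-1)$. Choose $\eta\in(0,\frac12)$ with

$$\beta(1-\eta)/\rho\ge\beta-1+3\eta,$$

and put $K=2(1+\ln(1/\eta))/\eta$.

Let $\varepsilon>0$. Take $r,a,b$ from Theorem 3.1, then $\alpha,\delta$ from Theorem 3.2, and put $L=\lceil\ln(1/\eta)/\alpha\rceil$. Then

$$(1-\alpha)^L\le\eta\qquad\text{and}\qquad 2L\delta\le2\big(1+\ln(1/\eta)\big)\frac{\delta}{\alpha}\le\eta.$$

As $L$ is a constant, the tree and its commodities have polynomial size. By Lemmas 4.1 and 4.2, a yes-instance has $\mathrm{OPT}\ge\beta(1-\eta)$ and a no-instance has $\mathrm{OPT}\le\beta-1+2\eta$.

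On a yes-instance the algorithm returns a value of at most $\beta$ whose expectation is at least $\beta-1+3\eta$. The value therefore exceeds $\beta-1+2\eta$ with probability at least $\eta$. On a no-instance it never does. A constant number of runs thus distinguishes the two cases with arbitrarily small error.

Together with Theorem 3.1, this decides SAT in randomized time $2^{O(n^\varepsilon)}$. Since $\varepsilon$ was arbitrary and every language in NP reduces to SAT in polynomial time, (K) fails. ∎

**Remark 4.3** (positive weights). Commodities of weight 0 can be avoided. Scale the filler weights to integers of size at least $m/\xi$, and give every other commodity weight 1. Each edge weight grows by a factor of at most $1+\xi$, where $\xi>0$ is an arbitrarily small constant. So Theorem 1.1 also holds with positive integer weights.

**Remark 4.4** (odd budgets). For odd $\beta\ge3$ there is a simpler reduction from vertex cover. Given a graph $H$ on $n$ vertices, form a subdivided star with one leg of $(\beta+1)/2$ unit-weight edges per vertex. For each edge of $H$, give the union of the two legs the budget $\beta$. A set of cuts is feasible exactly when the completely cut legs form an independent set of $H$.

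If $H$ has an independent set of size at least $(\frac12-\xi)n$, then $\mathrm{OPT}\ge(\frac\beta2-\xi)n$. For $\rho<\beta/(\beta-1)$ and small enough $\xi$, a $\rho$-approximation then finds an independent set of size at least $cn$, with a constant $c>0$.

For vertex cover one may assume that the optimum is at least $n/2$ [NT75]. The complement of the set found then has ratio at most $\max\{2(1-c),\,2/(1+2\xi)\}<2$. Achieving such a ratio is NP-hard under the Unique Games Conjecture [KR08], and without that conjecture according to a recent preprint [Ope26]. This argument depends on parity and does not cover the even budgets of [RSW25].

## 5 Drop-outs: random blocks and budget one

Deleting a set of edges splits $G$ into components, which we call *blocks*. The *top* of a block is its vertex nearest to the root. Blocks are auxiliary objects, and the edges between them will not be cuts.

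Take a variable $x_{r,v}$ for each vertex $r$ and each descendant $v$ of $r$. Let $Q$ be the polytope given by

$$x\ge0,\qquad x_{r,v}\le x_{r,p(v)}\quad(v\ne r),\qquad\sum_{r\text{ ancestor of }v}x_{r,v}=1\quad(v\in V).$$

**Lemma 5.1.** *For all numbers $\kappa_e\in[0,1]$, $e\in E$, there is $x\in Q$ with $x_{r,v}=\kappa_{p(v)v}\,x_{r,p(v)}$ whenever $v$ is a proper descendant of $r$.*

*Proof.* Delete each edge $e$ independently with probability $1-\kappa_e$. Let $x_{r,v}$ be the probability that the block of $v$ has top $r$. ∎

Given $x\in Q$ and a finite set $\Lambda$ of rationals greater than 1, the procedure $\mathrm{Round}(x,\Lambda)$ starts by declaring $o$ a top. It treats each top $r$ as follows.

1. Draw $\tau_r$ uniformly from $(0,x_{r,r}]$. The block of $r$ consists of the descendants $v$ with $x_{r,v}\ge\tau_r$.
2. Every vertex outside this block whose parent is inside it becomes a top.
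3. The *levels* of the block are the numbers $\lambda\tau_r$ for $\lambda\in\Lambda$. An edge $p(v)v$ inside the block *crosses* the levels in $(x_{r,v},x_{r,p(v)}]$. It is *marked* if it crosses a level.

Finally, each marked edge becomes a cut independently with probability $\frac12$.

For a commodity $i$ and an ancestor $r$ of its apex, write

$$x^+=x_{r,a_i},\qquad x^-=\min(x_{r,s_i},x_{r,t_i}),\qquad\Delta_{ir}=2x_{r,a_i}-x_{r,s_i}-x_{r,t_i}.$$

The pair $(i,r)$ in $x^\pm$ will be clear from the context. Note that $\Delta_{ir}$ is linear in $x$ and that $\Delta_{ir}\le2(x^+-x^-)$.

**Lemma 5.2.** *The procedure is well defined and has the following properties.*

- (a) *For each vertex $r$ and each interval $J\subseteq(0,x_{r,r}]$, the probability that $r$ is a top and $\tau_r\in J$ equals the length of $J$.*
- (b) *If an ancestor $r$ of $a_i$ is a top and $\tau_r\le x^-$, then $P_i$ lies in the block of $r$. In that case each half of $P_i$ crosses each level at most once, and one half crosses all levels in $(x^-,x^+]$. For fixed $i$, these events are disjoint for different $r$.*
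- (c) *For an instance of* (2) *and rational $x$, one can compute deterministically in polynomial time a set of cuts whose revenue is at least the expected revenue that the procedure collects from commodities lying within one block.*

*Proof.* The equations of $Q$ give $x_{o,o}=1$ and, for $v\ne o$,

$$x_{v,v}=\sum_{r\text{ proper ancestor of }v}\big(x_{r,p(v)}-x_{r,v}\big).$$

The vertex $v$ becomes a top exactly when some proper ancestor $r$ is a top with $x_{r,v}<\tau_r\le x_{r,p(v)}$. There is at most one such $r$. If there is one, then $x_{v,v}>0$, so step 1 can be carried out at $v$. By induction on the depth, the displayed sum is the probability that $v$ is a top. This proves (a).

Part (b) holds because $x_{r,\cdot}$ is non-increasing down the tree and the blocks are disjoint.

For (c), the block of $r$ and its marks change only when $\tau_r$ passes a number $x_{r,v}$ or $x_{r,v}/\lambda$. So there are polynomially many options at $r$. For each option, the expected revenue from the commodities inside the block is computed from binomial probabilities.

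Working from the leaves upwards, choose at each $r$ with $x_{r,r}>0$ an option that maximizes this revenue plus the values already computed for the new tops. The value at $o$ is at least the expectation for the random procedure. Then fix the final coin flips by the method of conditional expectations. ∎

*Proof of Theorem 1.2(a).* Scale the common budget to 1. Solve the linear program

$$\max\ \sum_iw_i\sum_{r}z_{ir}\qquad\text{subject to}\qquad x\in Q,\quad0\le z_{ir}\le2\min(x_{r,s_i},\,x_{r,t_i},\,\Delta_{ir}),\tag{5}$$

where $r$ ranges over the ancestors of $a_i$.

*The program bounds the revenue of every price vector $\pi$.* Apply Lemma 5.1 with $\kappa_e=2^{-\pi_e}$. If commodity $i$ is over its budget, put $z_{ir}=0$. Otherwise its halves have prices $d_1,d_2$ with $d_1+d_2\le1$, and we put $z_{ir}=(d_1+d_2)x^+$.

The values at the two ends are $2^{-d_1}x^+$ and $2^{-d_2}x^+$. Each is at least $x^+/2\ge z_{ir}/2$. Since $1-2^{-d}\ge d/2$ on $[0,1]$, we also have

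$$\Delta_{ir}=\big((1-2^{-d_1})+(1-2^{-d_2})\big)x^+\ge z_{ir}/2.$$

So $(x,z)$ is feasible. For a commodity within its budget, $\sum_rz_{ir}=d_1+d_2$, because $\sum_rx_{r,a_i}=1$. Hence the objective equals the revenue of $\pi$.

*Rounding.* Take an optimal $(x,z)$ and run $\mathrm{Round}(x,\{3/2\})$. Fix $i$ and $r$, and consider the event that $r$ is a top and

$$\tfrac23x^-<\tau_r\le\min\big(x^-,\tfrac23x^+\big).$$

By Lemma 5.2(a), its probability is

$$\min\big(\tfrac13x^-,\ \tfrac23(x^+-x^-)\big)\ge\tfrac13\min(x^-,\Delta_{ir})\ge z_{ir}/6.$$

On this event the only level lies in $(x^-,x^+]$. By Lemma 5.2(b), $P_i$ lies in the block and has one or two marked edges. In both cases it receives exactly one cut with probability $\frac12$.

Sum over $r$ and $i$ and apply Lemma 5.2(c). We obtain a set $F$ for which the paths with exactly one cut have total weight at least $\frac1{12}$ of the value of (5).

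The tollbooth revenue of a 0/1 price vector equals the unique coverage value of its support. So (5) bounds both optima, and $F$ is a 12-approximation for both problems. ∎

*Proof of Theorem 1.2(b).* Consider the commodities with budgets in one scale $[u,2u)$, and let $W$ be their payment under optimal prices. After all prices are halved, they pay at least $W/2$, even if their budgets are lowered to $u$. Part (a) therefore finds prices that earn at least $W/24$ from them, and restoring the budgets cannot lower this revenue. For one of the $N$ scales, $W\ge\mathrm{OPT}/N$. Return the best of the $N$ solutions. ∎

## 6 Drop-outs: general budgets and fare functions

In (2) an edge carries at most one cut, so a large fare must be spread over many edges. We use many levels, and we limit the decrease of $x$ along an edge so that different levels are crossed by different edges.

**Theorem 6.1.** *Let $1\le u\le|E|$ be an integer, and suppose that all budgets in* (2) *lie in $[u,2u)$ and are at most $|E|$. One can compute deterministically in polynomial time a set of cuts whose revenue is at least*

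$$\frac1{768}\ \max_{F^*\subseteq E}\ \sum_{i:\ 1\le|P_i\cap F^*|\le u_i}w_i\,f(|P_i\cap F^*|).$$

*Proof.* Put $\kappa=u/(u+1)$. Then $1/e\le\kappa^u\le\frac12$ and $\kappa^{u+1}\le1/e$. Take variables $z_{irj}\ge0$ for each commodity $i$, each ancestor $r$ of $a_i$, and $1\le j\le u_i$. Maximize

$$\sum_iw_i\sum_r\varphi_{ir},\qquad\text{where}\quad\varphi_{ir}=\sum_jf(j)\,z_{irj},$$

subject to $x\in Q$ and

$$x_{r,v}\ge\kappa\,x_{r,p(v)}\quad(v\ne r),\tag{6}$$

$$\sum_jz_{irj}\le8\min(x_{r,s_i},x_{r,t_i}),\qquad\sum_jj\,z_{irj}\le3u\,\Delta_{ir}.\tag{7}$$

*Step 1: the program is a relaxation.* Given $F^*$, apply Lemma 5.1 with $\kappa_e=\kappa$ on $F^*$ and $\kappa_e=1$ elsewhere. Then (6) holds.

If the halves of $P_i$ have $j_1$ and $j_2$ cuts and $1\le j=j_1+j_2\le u_i$, put $z_{irj}=x^+$ for every $r$. Put all other $z$-variables to zero. Since $j<2u$, we have $x^-\ge\kappa^{2u}x^+\ge x^+/8$. By the concavity of $s\mapsto1-\kappa^s$,

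$$\Delta_{ir}=\big((1-\kappa^{j_1})+(1-\kappa^{j_2})\big)x^+\ge\frac{j}{2u}(1-\kappa^{2u})\,x^+\ge\frac{j}{3u}\,x^+.$$

So (7) holds, and $\sum_r\varphi_{ir}=f(j)$.

*Step 2: from marks to revenue.* Take an optimal solution and run $\mathrm{Round}(x,\Lambda)$ with $\Lambda=\{\kappa^{-1},\dots,\kappa^{-u}\}$. Suppose that $r$ is a top and $\tau_r\le x^-$, and let $M$ be the number of marked edges on $P_i$.

By (6), no edge crosses two levels. Lemma 5.2(b) therefore shows that $M\le2u$, and that $M$ is at least the number of levels in $(x^-,x^+]$.

Suppose that $M\ge1$, and let $C\sim\mathrm{Bin}(M,\frac12)$ be the number of cuts on $P_i$. By (3), $f(C)\ge Cf(M)/(2M)$. As $M-1\le2u-1$,

$$\mathbb E\big[C\cdot\mathbf 1_{C\le u}\big]=\frac M2\,\Pr\big[\mathrm{Bin}(M-1,\tfrac12)\le u-1\big]\ge\frac M4.$$

The commodity is served whenever $C\le u$, so its expected payment is at least $w_if(M)/8$.

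For $\tau>0$, let $n(\tau)$ be the number of $\ell\in\{1,\dots,u\}$ with $\tau\kappa^{-\ell}\in(x^-,x^+]$. Put

$$I_{ir}=\int_0^{x^-}f(n(\tau))\,\mathbf 1_{n(\tau)\ge1}\,d\tau.$$

By Lemma 5.2(a) and (b), the expected revenue from commodities lying within one block is at least $\frac18\sum_iw_i\sum_rI_{ir}$. In view of Lemma 5.2(c), it remains to prove that $I_{ir}\ge\varphi_{ir}/96$.

*Step 3: the integral.* From (7) we have

$$\sum_jz_{irj}\le8x^-,\qquad\sum_jj\,z_{irj}\le6u\,(x^+-x^-).\tag{8}$$

If $x^-=0$, then $\varphi_{ir}=0$. So let $x^->0$.

*Case 1: $\kappa x^+<x^-$.* The intervals $(\kappa^\ell x^-,\kappa^\ell x^+]$, $\ell=1,\dots,u$, are disjoint and lie in $(0,x^-]$. On each of them $n(\tau)\ge1$. Their total length is

$$u(1-\kappa^u)(x^+-x^-)\ge\tfrac12u\,(x^+-x^-).$$

By (3) and (8), $\varphi_{ir}\le6u(x^+-x^-)f(1)$. Hence $I_{ir}\ge\varphi_{ir}/12$.

*Case 2: $\kappa x^+\ge x^-$.* Let $q$ be the largest integer with $q\le\lceil u/2\rceil$ and $\kappa^{-q}x^-\le x^+$. Then $q\ge1$.

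Let $\kappa^{u-q+1}x^-<\tau\le x^-$, and let $\ell\ge1$ be the least index with $\tau\kappa^{-\ell}>x^-$. Then $\ell\le u-q+1$, and the $q$ levels with indices $\ell,\dots,\ell+q-1$ lie in $(x^-,\kappa^{-q}x^-]$. So $n(\tau)\ge q$. Since $u-q+1\ge(u+1)/2$,

$$I_{ir}\ge(1-e^{-1/2})\,x^-f(q)\ge\tfrac13\,x^-f(q).$$

It now suffices to show that $\varphi_{ir}\le32x^-f(q)$.

If $q=\lceil u/2\rceil$, then every index $j$ is at most $4q$. So $f(j)\le4f(q)$, and the first inequality of (8) gives the bound.

Otherwise $x^+<\kappa^{-(q+1)}x^-$ and $q+1\le u$. Using $e^s-1\le2s$ on $[0,1]$, we get

$$x^+-x^-\le\big(e^{(q+1)/u}-1\big)x^-\le\frac{4q}{u}\,x^-.$$

By (3) and (8),

$$\varphi_{ir}\le f(q)\sum_j\Big(1+\frac jq\Big)z_{irj}\le f(q)\,(8x^-+24x^-)=32x^-f(q).\qquad∎$$

*Proof of Theorem 1.2(c).* Replace each $u_i$ by $\min(u_i,|E|)$. This changes no revenue and does not increase the number of scales. Apply Theorem 6.1 to the commodities of each scale separately. Return the best of these solutions and the empty set.

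In an optimal solution, the commodities without a cut pay at most $\sum_iw_if(0)$, which is the revenue of the empty set. The remaining served commodities belong to the $N$ scales. Those of one scale pay at most 768 times the revenue of the solution computed for that scale. ∎

## 7 Scope and priority

No proof relies on a computation. Theorem 1.1 uses one substantial external result, Khot's Theorem 3.1, which is the only reason for assumption (K). The reductions in Sections 3 and 4 are deterministic and polynomial. NP-hardness of Half$(r,a,b)$ for any one choice of constants would therefore give Theorem 1.1 for deterministic algorithms under P ≠ NP.

Theorem 1.2 is unconditional and needs only polynomial-time linear programming. Its ratios grow with the number of scales, and we claim no constant ratio for arbitrary drop-out budgets. The results on vertex cover are used only in Remark 4.4.

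## References

[Bar96] Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In *FOCS 1996*, pages 184–193.

[BEW86] I. Bárány, J. Edmonds and L. A. Wolsey. Packing and covering a tree by subtrees. *Combinatorica*, 6:221–233, 1986.

[BK09] N. Bansal and S. Khot. Optimal long code test with one free bit. In *FOCS 2009*, pages 453–462.

[CGL+12] M. Cygan, F. Grandoni, S. Leonardi, M. Pilipczuk and P. Sankowski. A path-decomposition theorem with applications to pricing and covering on trees. In *ESA 2012*, pages 349–360.

[Fer26] A. Ferudun. Fare zone assignment with hard cut budgets under bounded congestion. Preprint, October 2026.

[FLPP26] S. Fiorini, R. Luqué, P. Pabst and B. Peis. Path-constrained packing on trees, 2026. arXiv:2611.21120.

[GHK+05] V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon and F. McSherry. On profit-maximizing envy-free pricing. In *SODA 2005*, pages 1164–1173.

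[GS17] I. Gamzu and D. Segev. A sublogarithmic approximation for tollbooth pricing on trees. *Mathematics of Operations Research*, 42(2):377–388, 2017.

[HKP+25] M. Hoefer, L. Kauther, P. Pabst, B. Peis and K. V. Tran. Fare zone assignment on trees, 2025. arXiv:2512.19493.

[Kho06] S. Khot. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. *SIAM Journal on Computing*, 36(4):1025–1071, 2006.

[KR08] S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *Journal of Computer and System Sciences*, 74(3):335–349, 2008.

[Man18] P. Manurangsi. Inapproximability of maximum biclique problems, minimum $k$-cut and densest at-least-$k$-subgraph from the Small Set Expansion Hypothesis. *Algorithms*, 11(1):10, 2018.

[NT75] G. L. Nemhauser and L. E. Trotter. Vertex packings: structural properties and algorithms. *Mathematical Programming*, 8:232–248, 1975.

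[Ope26] OpenAI. The factor-two hardness threshold for vertex cover. Preprint, September 2026. github.com/openai/math.

[RSW25] T. Rothvoss, L. Sanità and R. Weismantel. Combinatorial optimization. *Oberwolfach Reports*, 21(4):2949–3000, 2025. Open problem "Fare Zone Assignment", presented by B. Peis, p. 2992.
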